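# PROBABILISTIC BRANCH AND BOUND WITH VOLUME MATCHING: DISTRIBUTION-FREE APPROXIMATION OF A QUANTILE LEVEL SET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Probabilistic branch and bound (PBnB) approximates the best δ fraction of the solutions of a noisy problem. Its original guarantee, for symmetric noise, is that some part of this level set survives pruning. We give a modified procedure for which, except with probability α, any returned region has volume at least δ−ε inside the level set and at most ε outside it. This holds for every measurable objective and any median-zero noise. If the finite family 𝒜 of regions searched has a sufficiently accurate member, the procedure stops with high probability within $O(\ln(8|\mathscr A|/\alpha)\,H\ln\ln H)$ evaluations, where $H$ is an explicit measure of the difficulty of the instance. Conversely, for small α and ε, every procedure with the same guarantee needs order $H\ln(1/\alpha)$ evaluations on each instance with a continuous domain, continuous noise and a level set of volume δ. The two bounds take $H$ at tolerances that differ by a constant factor. For Hölder objectives of order $s\ge1$ in dimension $n\ge2$, under margin and noise conditions, the effort is of order $\epsilon^{-2}(\epsilon^{-(n-1)/s}+\ln(1/\alpha))$, which is minimax optimal up to a constant.

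## 1 INTRODUCTION

When a system can be evaluated only by simulation, a set of good designs is often more useful than one estimated optimum. A natural target is the best δ fraction of the feasible region. The function values are observed with noise, and neither the threshold nor the shape of this level set is known.

Zabinsky, Wang, Prasetio, Ghate, and Yen (2011) proposed PBnB for this problem. Their main result, Theorem 3, assumes symmetric noise and an incumbent that has not reached the threshold. It states that the unpruned region meets the level set in positive measure with probability greater than 1−2α. Their Theorem 4 adds that each pruning is likely to reduce the undesirable volume. Neither result says how much of the level set remains. With exact evaluations their rule keeps one subregion per iteration, so almost all of the level set may be lost.

Huang and Zabinsky (2013) and Zabinsky and Huang (2020) are the closest later works. They construct a confidence interval for the threshold and limit the incorrectly pruned and incorrectly maintained volumes, with probability bounds such as $(1-\alpha)^4$. Their treatment of noise assumes normality. Huang et al. (2022) add importance sampling. We know of no result in this line that determines how many evaluations are needed to classify all but ε of the volume.

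We study a new sampling and pruning rule, *volume-matched PBnB* (VPBnB), which considers only regions of volume close to δ. If almost all points inside such a region are better than almost all points outside, the region must be close to the level set. No confidence interval for the threshold is then needed. Estimating the threshold can be expensive: when the locations of the points are ignored, accuracy ε under normal noise costs $\epsilon^{-2.5+o(1)}$ evaluations (Wang et al. 2022).

Level sets have also been studied under structural assumptions. For a known threshold, Castro and Nowak (2008) found the rates for smooth boundaries up to a logarithm, and Bachoc, Cesari, and Gerchinovitz (2021) treated exact evaluations. Hanneke and Yang (2015), using the repeated queries of Kääriäinen (2006), obtained minimax bounds for active classification that, under high noise and up to logarithms, multiply a class complexity by a noise term. Our upper bound has this product form. Mason et al. (2021) give instance-dependent bounds in kernel models, Ishibashi et al. (2025) give a stopping rule under a Gaussian process model, and Zhao (2026) studies certificates for Lipschitz optimization. Those guarantees rely on the assumed model. Here the threshold is an unknown quantile, and structural assumptions affect only the running time.

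Several tools are borrowed. They are sequential confidence bounds from order statistics (Darling and Robbins 1967, Howard and Ramdas 2022), the two-sided sampling of LUCB (Kalyanakrishnan et al. 2012), and the device of letting a fixed fraction of the bounds fail (Jamieson and Jain 2018). We also use union bounds over coded partitions (Blumer et al. 1987, Willett and Nowak 2007) and change of measure (Kaufmann, Cappé, and Garivier 2016).

Theorem 3 below bounds the retained and the undesirable volume at all iterations simultaneously, assuming only median-zero noise. Theorem 4 bounds the effort when an accurate candidate region exists. It shows that VPBnB competes with the best separating threshold without knowing that threshold or the noise laws. Theorem 5 gives a lower bound for individual continuous instances. For $\alpha\le\min\{1/100,1/|\mathscr A|\}$ the bounds agree up to an iterated logarithm and a constant factor in the tolerance. Theorem 7 gives the exact minimax order on Hölder classes with margin and noise conditions.

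Section 2 defines the procedure and Section 3 analyzes it. Section 4 evaluates the bounds on test classes, and Section 5 concludes.

## 2 VOLUME-MATCHED PROBABILISTIC BRANCH-AND-BOUND

Consider the problem

$$(\mathscr P)\qquad \min_{x\in S} f(x),\tag{1}$$

where $f$ is measurable and $S$ is a finite set or a bounded measurable subset of $\mathbb R^n$ of positive measure. *Volume* refers to the uniform probability measure ν on $S$. Each evaluation at $x$ returns an independent observation $g(x,\xi_x)$ with distribution function $G_x$, measurable in $x$. We assume only that

$$P(g(x,\xi_x)<f(x))\le\tfrac12\quad\text{and}\quad P(g(x,\xi_x)>f(x))\le\tfrac12.\tag{2}$$

This covers exact evaluations and all symmetric noise. The noise law may vary with $x$ and need not have a mean. A pair $(f,G)$ satisfying (2) is an *instance*.

For $0<\delta<1$, let $y=\min\{t:\nu(f\le t)\ge\delta\}$ be the target threshold. Write $L=\{f\le y\}$ and $L^\circ=\{f<y\}$, so that $\nu(L^\circ)\le\delta\le\nu(L)$. A region $A$ is *ε-accurate* if

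$$\nu(A\cap L)\ge\delta-\epsilon,\qquad \nu(A\setminus L)\le\epsilon,\qquad \nu(L^\circ\setminus A)\le\epsilon.\tag{3}$$

This definition allows ties at $y$. When $\nu(L)=\delta$, it says exactly that $\nu(L\setminus A)\le\epsilon$ and $\nu(A\setminus L)\le\epsilon$. A procedure is *(ε,α)-valid* on an instance if the probability that it stops with a region that is not ε-accurate is at most α.

Fix $0<\epsilon,\alpha<1$ and put $\eta=\epsilon/100$. A *candidate family* $\mathscr A$ is a finite nonempty collection of measurable regions with

$$|\nu(A)-\delta|\le\eta\qquad\text{for all }A\in\mathscr A.\tag{4}$$

The main example comes from a fixed scheme that branches a subregion into $M$ parts. Let $\mathscr T_K$ consist of the regions satisfying (4) that result from at most $K$ branchings followed by pruning. A depth-first listing describes each one by at most $MK+1$ symbols from {branch, keep, prune}. No listing is a prefix of another, so $|\mathscr T_K|\le3^{MK+1}$. Another example is a single region proposed by an earlier search.

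The procedure uses the following bounds on $f(x)$. For $u\ge0$ let $\kappa(u)=\min\{u,\,|u-\log_2\epsilon^{-2}|\}$, and for $m=0,1,\dots$ let

$$p_m=\frac{1}{320(1+\kappa(m))^2},\qquad j_m=\Big\lceil 2^{m-1}+\sqrt{2^{m-1}\ln(1/p_m)}\Big\rceil.$$

Suppose a point has $r$ replications. For every $m$ with $j_m\le2^m\le r$, take the $j_m$th smallest and the $j_m$th largest of its first $2^m$ observations. Let $h(r)$ be the minimum of the former values and $\ell(r)$ the maximum of the latter. If there is no such $m$, set $h(r)=\infty$ and $\ell(r)=-\infty$. Thus $h$ is nonincreasing and ℓ is nondecreasing.

**Volume-Matched Probabilistic Branch-and-Bound (VPBnB)**

**Step 0: Initialize.** Set $N=\lceil\eta^{-1}\ln(8|\mathscr A|/\alpha)\rceil$, $q=N\eta$ and $k=1$. Draw $X_1,\dots,X_N$ independently from ν, and set their replication counts $R_i$ to zero. Coinciding points are treated separately.

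**Step 1: Bound.** Compute $\ell_i=\ell(R_i)$ and $h_i=h(R_i)$ at each point $X_i$. For a region $A$ and $t\in\mathbb R$, count the points not yet confirmed on the side that $A$ assigns to them:

$$U(A,t)=\#\{i:X_i\in A,\ h_i>t\}+\#\{i:X_i\notin A,\ \ell_i\le t\}.$$

**Step 2: Branch and Prune.** Choose $(A_k,t_k)$ to minimize $U$ over $\mathscr A\times\mathbb R$, and call the minimum $U_k$. Keep $A_k$ and provisionally prune its complement.

**Step 3: Stop.** If $U_k\le40q$, output $A_k$.

**Step 4: Replicate.** Select the $9U_k$ points in $A_k$ with the largest $h_i$ and the $9U_k$ points outside $A_k$ with the smallest $\ell_i$. If a side has fewer points, select all of them. Evaluate each selected point once, update the $R_i$, increase $k$ by one, and go to Step 1.

Ties are broken by a fixed rule. Pruning becomes final only at termination, and no noise scale or indifference zone is required. We measure effort by the number of evaluations and do not count the computation in Step 2.

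## 3 PERFORMANCE ANALYSIS FOR VPBNB

We begin with a lemma about one sample point and a proposition about volumes. The three main theorems follow. Define

$$\Delta(x,t)=|G_x(t)-\tfrac12|,\qquad \Lambda(\Delta)=\ln\big(e+\kappa(\log_2\Delta^{-2})\big).$$

By (2),

$$f(x)\le t\ \Rightarrow\ G_x(t)\ge\tfrac12,\qquad\quad f(x)>t\ \Rightarrow\ G_x(t)\le\tfrac12.\tag{5}$$

**Lemma 1** Fix $x\in S$ and an infinite sequence of replications at $x$.

(a) With probability at least 31/32, $\ell(r)\le f(x)\le h(r)$ for all $r$.

(b) Fix $t$. Let τ be the least $r$ with $h(r)\le t$ if $f(x)\le t$, and the least $r$ with $\ell(r)>t$ if $f(x)>t$. If $\Delta=\Delta(x,t)>0$, then $E\tau\le65\Lambda(\Delta)\Delta^{-2}$.

**Proof.** (a) By (2) and Hoeffding's inequality, the probability that at least $j_m$ of the first $2^m$ observations are strictly below $f(x)$ is at most $p_m$. The same holds for observations strictly above $f(x)$. Since $\sum_m(1+\kappa(m))^{-2}\le3\pi^2/6<5$, we have $2\sum_mp_m\le1/32$.

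(b) By (5), each observation falls in the same one of the sets $(-\infty,t]$ and $(t,\infty)$ as $f(x)$ with probability $1/2+\Delta$. If at least $j_m$ of the first $2^m$ observations do so, then $\tau\le2^m$. When $2^m\Delta^2\ge2\ln(1/p_m)$, the square root in $j_m$ is at most $2^{m-1}\Delta$, and Hoeffding's inequality gives

$$P(\tau>2^m)\le\exp(-2^{m-1}\Delta^2).\tag{6}$$

Write $\Lambda=\Lambda(\Delta)\ge1$ and $2^m\Delta^2=2^w$, and suppose $2^w\ge32\Lambda$. Since κ is 1-Lipschitz and $w\ge5$,

$$2\ln(1/p_m)\le2\ln320+4\Lambda+4\ln(1+w)\le16\Lambda+2^{w-1}\le2^w.$$

Hence (6) holds for all $m\ge m_1$, where $m_1$ is the least integer with $2^{m_1}\ge32\Lambda\Delta^{-2}$. As $2^{m_1}\le64\Lambda\Delta^{-2}$,

$$E\tau\le2^{m_1}+\sum_{m\ge m_1}2^mP(\tau>2^m)\le2^{m_1}\Big(1+\sum_{i\ge0}2^ie^{-16\cdot2^i}\Big)\le65\Lambda\Delta^{-2}.\qquad\blacksquare$$

For a region of the right volume, control of one kind of error gives control of the other.

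**Proposition 2** Suppose $|\nu(A)-\delta|\le\eta$.

(a) If $\min\{\nu(L\setminus A),\nu(A\setminus L^\circ)\}\le a$, then $A$ is $(a+\eta)$-accurate.

(b) If $W=\{f\le t\}$ satisfies $|\nu(W)-\delta|\le\eta$, then

$$\nu(A\triangle W)\le2\min\{\nu(W\setminus A),\nu(A\setminus W)\}+2\eta.$$

If $A$ is also η-accurate, then $\nu(A\triangle W)\le4\eta$.

**Proof.** (a) If $\nu(L\setminus A)\le a$, then $\nu(A\cap L)\ge\delta-a$, so $\nu(A\setminus L)\le a+\eta$. If $\nu(A\setminus L^\circ)\le a$, then $\nu(A\cap L^\circ)\ge\delta-\eta-a$, so $\nu(L^\circ\setminus A)\le a+\eta$. In both cases the rest of (3) follows from $L^\circ\subseteq L$.

(b) The two volumes in the minimum differ by $|\nu(A)-\nu(W)|\le2\eta$, which gives the inequality. Now let $A$ be η-accurate. If $t\ge y$, then $\nu(A\setminus W)\le\nu(A\setminus L)\le\eta$. If $t<y$, then $\nu(W\setminus A)\le\nu(L^\circ\setminus A)\le\eta$. ∎

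For the analysis, attach an infinite sequence of replications to each $X_i$ in advance. Call the point *sound* if the event in Lemma 1(a) occurs. For $D\subseteq S$, let $Z(D)$, $Z_1(D)$ and $Z_0(D)$ count all, sound and unsound sample points in $D$. These counts do not depend on the decisions of the algorithm.

If $Y$ is a sum of independent $[0,1]$-valued variables, convexity gives $Ee^{Y}\le e^{(e-1)EY}$ and $Ee^{-Y}\le e^{-(1-1/e)EY}$. By Markov's inequality,

$$P(Y\ge2EY+q)\le e^{-q},\qquad P(Y\le0.6\,EY-q)\le e^{-q}.\tag{7}$$

By (7) and Lemma 1(a), for a fixed $D$ each of the following fails with probability at most $e^{-q}\le\alpha/(8|\mathscr A|)$:

$$N\nu(D)\le2Z_1(D)+2q,\tag{8}$$
$$Z(D)\le2N\nu(D)+q,\tag{9}$$
$$Z_0(D)\le N\nu(D)/16+q.\tag{10}$$

**Theorem 3** For every instance and candidate family, the observable numbers $\epsilon_k=(2U_k+3q)/N$ are nonincreasing, and

$$P(A_k\text{ is }\epsilon_k\text{-accurate at every iteration }k)\ge1-\alpha/4.$$

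At termination $\epsilon_k<\epsilon$. In particular, VPBnB is (ε,α)-valid on every instance.

**Proof.** Each $U(A,t)$ can only decrease as replications are added, so $U_k$ is nonincreasing. With probability at least $1-\alpha/4$, (8) holds for $L\setminus A$ and $A\setminus L^\circ$ for all $A\in\mathscr A$. Assume this event.

If $t_k\ge y$, every sound point in $L\setminus A_k$ has $\ell_i\le f(X_i)\le t_k$ and is counted in $U_k$. If $t_k<y$, every sound point in $A_k\setminus L^\circ$ has $h_i\ge f(X_i)>t_k$ and is counted in $U_k$. By (8), one of these two sets has volume at most $2(U_k+q)/N$. Proposition 2(a), with $\eta=q/N$, shows that $A_k$ is $\epsilon_k$-accurate. At termination $\epsilon_k\le83\eta<\epsilon$. ∎

In the terminology of Zabinsky et al. (2011), once $\epsilon_k<\delta$ the region $A_k$ has *margin* $\nu(A_k\setminus L)\le\epsilon_k$ and *concentration* $\nu(A_k\cap L)/\nu(A_k)\ge1-\epsilon_k/\delta$. Positive retained volume has been replaced by volume at least $\delta-\epsilon_k$, without symmetry or a condition on the incumbent.

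We turn to the effort. For $z>0$, call $(t,B)$ a *z-separator* if $B\subseteq S$ is measurable and

$$\nu(B\cap\{f\le t\})\ge\delta-z,\qquad \nu(B\cap\{f>t\})\ge1-\delta-z.$$

Taking infima over all $z$-separators, define

$$H(z)=\inf_{(t,B)}\frac1z\int_B\frac{d\nu(x)}{\Delta(x,t)^2},\qquad \tilde H(z)=\inf_{(t,B)}\frac1z\int_B\frac{\Lambda(\Delta(x,t))}{\Delta(x,t)^2}\,d\nu(x).$$

The integrands are infinite where $\Delta=0$, and $\inf\emptyset=\infty$. Thus $H$ uses the most favorable threshold and omits the hardest points on each side. For $z<1/2$ with $H(z)<\infty$,

$$\tilde H(2z)\le H(z)\ln\big(e+\log_2(2H(z))\big).\tag{11}$$

To see this, take a $z$-separator with $\int_B\Delta^{-2}d\nu\le2zH(z)$ and delete the points where $\Delta^{-2}>2H(z)$. They have volume at most $z$, so a $2z$-separator remains, and $\kappa(u)\le u$ gives (11).

**Theorem 4** Suppose that $\mathscr A$ contains an η-accurate region and $\tilde H(\eta)<\infty$. With probability at least 1−α, VPBnB returns an ε-accurate region after at most

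$$12000\,q\,\tilde H(\eta)\le24000\,\tilde H(\eta)\ln(8|\mathscr A|/\alpha)$$

evaluations. By (11), this is $O(\ln(8|\mathscr A|/\alpha)\,H\ln\ln H)$ with $H=H(\epsilon/200)$.

**Proof.** Let $A^*\in\mathscr A$ be η-accurate. Choose an η-separator $(t,B)$ such that

$$\mu:=65\int_B\Lambda(\Delta(x,t))\,\Delta(x,t)^{-2}d\nu(x)\le66\,\eta\tilde H(\eta).$$

Let $W=\{f\le t\}$. Then $|\nu(W)-\delta|\le\eta$ and $\nu(S\setminus B)\le2\eta$.

Let $\tau_i$, possibly infinite, be the time in Lemma 1(b) for $X_i$ and $t$. Call point $i$ *open* while $R_i<\tau_i$. By the monotonicity of $h$ and ℓ, the number of open points is $U(W,t)$. Call point $i$ *hard* if $X_i\notin B$ or $\tau_i>\mu/\eta$. We show that a fixed fraction of all evaluations go to open points that are not hard.

*The good event.* Lemma 1(b) gives $E[\tau_i\mathbf 1\{X_i\in B\}]\le\mu$. By Markov's inequality, a point is hard with probability at most $3\eta$. The variables $(\eta\tau_i/\mu)\mathbf 1\{i\text{ not hard}\}$ are independent, lie in $[0,1]$, and have mean at most η. By (7), except with probability $2e^{-q}$,

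$$\#\{\text{hard points}\}\le7q,\qquad\sum_{i\text{ not hard}}\tau_i\le3q\mu/\eta.\tag{12}$$

For all $A\in\mathscr A$, we also require (8) for $W\setminus A$ and $A\setminus W$, and (9) and (10) for $A\triangle W$. The total failure probability is at most $(4|\mathscr A|+2)e^{-q}\le3\alpha/4$. Assume that all these inequalities hold, and consider an iteration with $U_k>40q$.

*The region $A_k$ is close to $W$.* If $t_k\ge t$, every sound point of $W\setminus A_k$ is counted in $U_k$. If $t_k<t$, every sound point of $A_k\setminus W$ is counted. Put $D=A_k\triangle W$. By (8) and Proposition 2(b), $N\nu(D)\le4U_k+6q$. Then (9) and (10) give

$$Z(D)\le8U_k+13q,\qquad Z_0(D)\le U_k/4+2q.\tag{13}$$

*Many points are open.* Proposition 2(b) and (9) give $Z(A^*\triangle W)\le9q$. By the minimality of $U_k$,

$$U_k\le U(A^*,t)\le U(W,t)+9q.\tag{14}$$

*Many open points are selected.* Let

$$O_1=\{i:X_i\in A_k,\ h_i>t\},\qquad O_2=\{i:X_i\notin A_k,\ \ell_i\le t\}.$$

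A point outside $D$ is open if and only if it belongs to $O_1\cup O_2$. Also, every sound point in $D$ belongs to $O_1\cup O_2$. Indeed, it has $h_i\ge f(X_i)>t$ if it lies in $A_k\setminus W$, and $\ell_i\le f(X_i)\le t$ if it lies in $W\setminus A_k$.

Suppose one of $O_1,O_2$ has at least $9U_k$ members. Then all $9U_k$ points selected on that side belong to it. By (13), at least $U_k-13q$ of them are outside $D$ and hence open.

Otherwise Step 4 selects all of $O_1\cup O_2$. An open point that is not selected must then be an unsound point of $D$. By (13) and (14), at least $3U_k/4-11q$ open points are selected.

*Counting evaluations.* Since $U_k>40q$, the second of these bounds is the smaller. By (12), the iteration therefore evaluates at least $3U_k/4-18q>0.3U_k$ open points that are not hard. It makes at most $18U_k$ evaluations, so these are at least 1/60 of the total.

Point $i$ is evaluated at most $\tau_i$ times while open. By (12), the total number of evaluations can never exceed

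$$60\cdot3q\mu/\eta\le12000\,q\tilde H(\eta).$$

Every nonterminal iteration makes an evaluation, so the algorithm stops. Theorem 3 gives accuracy outside a further event of probability α/4. ∎

The threshold $t$ appears only in the proof. Step 4 serves all thresholds at once because it uses only the order of the confidence bounds.

The next theorem shows that $H$ is intrinsic to the problem. It applies to all adaptive randomized procedures, including those designed for the instance in question. We use a standard change-of-measure inequality. Truncate a procedure after $T$ evaluations, and let $P$ and $P'$ be the laws of its history under $(f,G)$ and $(f',G')$. Let $\pi(D)$ be its expected number of evaluations in $D$ under $P$. For any event $E$, the chain rule and data processing for the Kullback–Leibler divergence give

$$\int \mathrm{KL}(G_x\|G'_x)\,d\pi(x)=\mathrm{KL}(P\|P')\ge P(E)\ln\frac1{P'(E)}-\ln2.$$

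In particular, if $P(E)\ge0.49$ and $P'(E)\le\beta\le1/100$, then

$$\int \mathrm{KL}(G_x\|G'_x)\,d\pi(x)>\tfrac13\ln(1/\beta).\tag{15}$$

**Theorem 5** Let $S\subset\mathbb R^n$ have positive measure, $\alpha\le1/100$, and $3\epsilon<\min\{\delta,1-\delta\}$. Fix an instance with $\nu(L)=\delta$ and every $G_x$ continuous. Suppose a procedure is (ε,α)-valid on all instances and, on this one, stops within $T$ evaluations with probability at least 1/2. Then

$$T\ge\tfrac1{36}\,H(3\epsilon)\ln(1/\alpha).$$

If every $G_x$ is normal, it suffices that the procedure be valid on instances with symmetric noise.

**Proof.** *Moving a median.* For each $x$ and $t$ there is a law $G_x^t$ with median $t$ and

$$\mathrm{KL}(G_x\|G_x^t)\le6\Delta(x,t)^2.\tag{16}$$

Take the equal mixture of $G_x$ conditioned on $(-\infty,t]$ and on $(t,\infty)$. If a side has probability zero, use a point mass at $t-1$ or $t+1$ for that side. The divergence equals that of Bernoulli$(G_x(t))$ from Bernoulli$(1/2)$, which is at most $4\Delta(x,t)^2$.

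If $G_x$ is normal with variance $\sigma^2$, we can make $G_x^t$ symmetric about $t$. Put $u=|f(x)-t|/\sigma$, so that $\Delta(x,t)\ge0.341\min\{u,1\}$. For $u\le1$, shift the mean to $t$, with divergence $u^2/2$. For $u>1$, mix $G_x$ equally with its reflection about $t$, with divergence at most $\ln2$. Both choices satisfy (16).

*An exchange argument.* Truncate the procedure at $T$. Let $E$ be the event that it stops with a region that is ε-accurate for the given instance. Then $P(E)\ge1/2-\alpha\ge0.49$. By the Lebesgue decomposition, π has a finite density ρ with respect to ν outside a ν-null set $S_0$. Put $z=3\epsilon$ and $\lambda=\ln(1/\alpha)/(36z)$, and define

$$C_+(t)=\{x\notin L:\rho(x)(\tfrac12-G_x(t))_+^2<\lambda\},$$
$$C_-(t)=\{x\in L:\rho(x)(G_x(t)-\tfrac12)_+^2<\lambda\},$$

where $a_+=\max\{a,0\}$. Let $I_\pm=\{t:\nu(C_\pm(t))>z\}$. We claim that there are no $t\in I_+$ and $t'\in I_-$ with $t<t'$.

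Suppose there are. Since ν has no atoms, we can choose $D_+\subseteq C_+(t)\setminus S_0$ and $D_-\subseteq C_-(t')\setminus S_0$, each of volume $z$. Set $f'=\min\{f,t\}$ on $D_+$, $f'=\max\{f,t'\}$ on $D_-$, and $f'=f$ elsewhere. Obtain $G'$ by replacing $G_x$ with $G_x^{f'(x)}$ wherever $f'(x)\ne f(x)$. By (5) and (16),

$$\int\mathrm{KL}(G_x\|G'_x)\,d\pi(x)\le12z\lambda=\tfrac13\ln(1/\alpha).$$

On $E$, the output $A$ satisfies $\nu(D_+\setminus A)\ge2\epsilon$ and $\nu(D_-\cap A)\ge2\epsilon$. Let $y'$ be the target threshold of $f'$. If $y'>t$, then $D_+\subseteq\{f'<y'\}$, and the third condition of (3) fails for $f'$. If $y'\le t$, then $D_-\subseteq\{f'>y'\}$, and the second condition fails. Validity gives $P'(E)\le\alpha$, which contradicts (15) and proves the claim.

*A common threshold.* Continuity of $G_x$ and Fatou's lemma show that $t\mapsto\nu(C_\pm(t))$ is lower semicontinuous, so $I_+$ and $I_-$ are open. They are nonempty, because $\nu(C_+(t))\to1-\delta$ as $t\to\infty$ and $\nu(C_-(t))\to\delta$ as $t\to-\infty$. Openness and the claim make them disjoint. Since $\mathbb R$ is connected, some $t$ lies in neither.

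For this $t$, let $B=S\setminus(C_+(t)\cup C_-(t))$. The set $B\cap L$ has volume at least $\delta-z$, and $G_x(t)>1/2$ there. The set $B\setminus L$ has volume at least $1-\delta-z$, and $G_x(t)<1/2$ there. By (5), $(t,B)$ is a $z$-separator. Since $\rho(x)\ge\lambda\Delta(x,t)^{-2}$ on $B$,

$$T\ge\int_B\rho\,d\nu\ge\lambda zH(z)=\tfrac1{36}H(3\epsilon)\ln(1/\alpha).\qquad\blacksquare$$

Apart from constants, including the one in the tolerance, Theorem 5 cannot be improved. Given its instance and a nearly optimal η-separator $(t,B)$ for $H(\eta)$, run VPBnB with $\mathscr A=\{L\}$. At points $X_i\in B$, replace ε in the definition of κ by $\Delta(X_i,t)$. Lemma 1 is unaffected, so this procedure is valid on all instances. On the given instance $\Lambda=1$, and the proof of Theorem 4 gives effort $O(H(\eta)\ln(1/\alpha))$.

A suitable candidate family need not be known in advance.

**Corollary 6** Given candidate families $\mathscr A_1,\mathscr A_2,\dots$, there is a procedure that is (ε,α)-valid on every instance and has the following property. If $\mathscr A_j$ contains an η-accurate region and $\tilde H(\eta)<\infty$, then with probability at least 1−α it returns an ε-accurate region within

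$$24000\,j(j+1)\,\tilde H(\eta)\ln\big(8j(j+1)|\mathscr A_j|/\alpha\big)$$

evaluations.

**Proof.** Run copy $j$ of VPBnB with family $\mathscr A_j$ and error rate $\alpha/(j(j+1))$. Schedule its $r$th evaluation at time $rj(j+1)$, and return the first output of any copy. Since $\sum_j1/(j(j+1))=1$, at most θ evaluations occur by time θ. By Theorem 3, the probability that some copy returns an inaccurate region is at most α/4. Apply Theorem 4 to copy $j$, whose error rate is at most α/2. ∎

For example, take $\mathscr A_j=\mathscr T_{2^j}$, skipping empty families. If $\mathscr T_K$ has an η-accurate member, the effort is $O((MK+\ln(2/\alpha))\tilde H(\eta)\ln^2(K+2))$, without knowledge of $K$.

## 4 PERFORMANCE ON TEST CLASSES

This section evaluates the bounds analytically. Section 4.1 introduces the classes, and Section 4.2 determines the minimax effort on the smooth ones.

### 4.1 Setup

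1. *Exact evaluations.* Here $\Delta\equiv1/2$. If $\nu(L)=\delta$, the separator $(y,S)$ gives $\tilde H(\eta)=O(1/\epsilon)$.

2. *A step function with Cauchy noise.* Let $f=0$ on a set of volume δ and $f=1$ elsewhere, with standard Cauchy noise. An arbitrarily small increase in δ moves the threshold from 0 to 1. Nevertheless, the separator $(1/2,S)$ gives $\tilde H(\eta)=O(1/\epsilon)$.

3. *Smooth objectives.* Let $S=[0,1]^n$ with $n\ge2$, and let $s,b\ge1$. The class $\mathscr F(s,b)$ consists of the instances satisfying the following conditions.

   (i) With $d=\lceil s\rceil-1$, the partial derivatives of $f$ of order at most $d$ are bounded by $b$. Those of order $d$ are Hölder continuous with exponent $s-d$ and constant $b$.

   (ii) $\nu(|f-y|\le u)\le bu$ for all $u>0$.

   (iii) $\Delta(x,y)\ge\min\{|f(x)-y|,1\}/b$ for all $x$.

The margin condition (ii) implies $\nu(L)=\delta$. For large enough $b$, condition (iii) holds for normal or Cauchy noise whose scale is bounded over $S$.

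### 4.2 Results and Discussion

Below, $c$ and $C$ denote positive constants that depend only on $n$, $s$ and $b$. Put

$$T^*=\epsilon^{-2}\big(\epsilon^{-(n-1)/s}+\ln(1/\alpha)\big).$$

**Theorem 7** (a) There is a candidate family for which VPBnB, on every instance in $\mathscr F(s,b)$, returns an ε-accurate region within $CT^*$ evaluations with probability at least 1−α. For $s=1$ one can use $\mathscr T_K$ with dyadic branching and $K=\lceil C\epsilon^{-(n-1)}\rceil$.

(b) Let $b\ge b_0(n,s)$, $\epsilon\le\epsilon_0(n,s,\delta)$ and $\alpha\le1/100$. Suppose that, on each instance of $\mathscr F(s,b)$ with standard normal noise, a procedure is (ε,α)-valid and stops within $T$ evaluations with probability at least 1/2. Then $T\ge cT^*$.

**Proof.** (a) Conditions (ii) and (iii) give $\nu(\Delta(\cdot,y)\le u)\le b^2u$ for all $u>0$. With $u_0=\eta/b^2$, the pair $(y,\{\Delta(\cdot,y)>u_0\})$ is therefore an η-separator. The set where $2^iu_0<\Delta\le2^{i+1}u_0$ has volume at most $2^{i+1}\eta$. On it,

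$$\Lambda(\Delta)\le\ln(e+2|\log_2(\Delta/\epsilon)|)\le C(1+i).$$

Hence

$$\tilde H(\eta)\le Cu_0^{-2}\sum_{i\ge0}2^{1-i}(1+i)\le C\epsilon^{-2}.\tag{17}$$

By Theorem 4, it remains to find a family with $\ln|\mathscr A|\le C\epsilon^{-(n-1)/s}$ that has an η-accurate member for each instance. We use multiscale coding in the manner of Kolmogorov and Tikhomirov (1961).

By Taylor's theorem, on any cube of side $w$ the function $f-y$ is within $aw^s$ of a polynomial of degree at most $d$, where $a=a(n,s,b)>0$. Let $J\ge0$ be the least integer with $2ab2^{-Js}\le\eta$. Call a closed dyadic cube *critical* if it meets $\{f=y\}$. Since $f$ is Lipschitz, a critical cube of side $2^{-j}$ lies in $\{|f-y|\le C2^{-j}\}$. By (ii), there are at most $C2^{j(n-1)}$ such cubes. Branch every critical cube of side greater than $2^{-J}$. As $n\ge2$, the resulting tree has at most $C\epsilon^{-(n-1)/s}$ nodes.

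We assign to each critical node $Q$, of side $w$, a polynomial $P_Q$ of degree at most $d$ with $|f-y-P_Q|\le2aw^s$ on $Q$. Proceed downward from the root. Let $P$ be the polynomial of the parent, or zero at the root. The Taylor polynomial for $Q$ lies within $Cw^s$ of $P$ in the supremum norm on $Q$. The polynomial space has fixed dimension, so this ball has an $aw^s$-net of size at most $C$. Fix one such net for each pair $(Q,P)$, and choose $P_Q$ from it.

On a noncritical leaf, $f-y$ has constant sign, and we keep the leaf if that sign is negative. On a critical leaf, keep $\{P_Q\le0\}$. Up to a null set, the resulting region differs from $L$ only within $\{|f-y|\le2a2^{-Js}\}$, which has volume at most η. The region is therefore η-accurate and satisfies (4).

Let $\mathscr A$ consist of the regions obtained as the instance ranges over the class. Each node requires one of a bounded number of choices, so $\ln|\mathscr A|\le C\epsilon^{-(n-1)/s}$. For $s=1$ the polynomials are constants, so $\mathscr A\subseteq\mathscr T_K$, and $\ln|\mathscr T_K|\le CK$.

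(b) We adapt the bump construction of Castro and Nowak (2008) so that it preserves the quantile. Fix a smooth ψ with compact support in $(0,1)^{n-1}$, $\int\psi=0$ and $\int|\psi|=1$. Let $m=\lfloor(40\epsilon)^{-1/s}\rfloor$. For a binary vector ω indexed by $j\in\{0,\dots,m-1\}^{n-1}$, set

$$\phi_\omega(x')=m^{-s}\sum_j\omega_j\psi(mx'-j),\qquad f_\omega(x',x_n)=x_n-\phi_\omega(x').$$

For small ε we have $|\phi_\omega|\le C\epsilon<\min\{\delta,1-\delta\}$. Since $\int\phi_\omega=0$, the threshold is δ and the level set is $L_\omega=\{x_n\le\delta+\phi_\omega(x')\}$. The disjoint supports and the factor $m^{-s}$ give (i) with a constant depending only on $n$ and $s$. With standard normal noise, (ii) and (iii) hold for $b\ge3$.

Take ε small enough that $m^{n-1}\ge8$. The Varshamov–Gilbert bound (Tsybakov 2009, Lemma 2.9) provides vectors $\omega^0,\dots,\omega^r$, with $r\ge2^{m^{n-1}/8}$, at pairwise Hamming distance at least $m^{n-1}/8$. Their level sets have symmetric differences of volume at least $m^{-s}/8\ge5\epsilon$. An ε-accurate region is within $2\epsilon$ of the level set, so no region is ε-accurate for two of them.

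Let $P_i$ be the law of the truncated history under $\omega^i$. Let $E_i$ be the event of stopping within $T$ evaluations with a region that is ε-accurate for $\omega^i$. These events are disjoint, and $P_i(E_i)\ge0.49$. Validity gives $\sum_{i\ge1}P_0(E_i)\le\alpha$, so $P_0(E_i)\le\alpha/r$ for some $i\ge1$. By (15),

$$\tfrac13\ln(r/\alpha)<\tfrac T2\|\phi_{\omega^i}-\phi_{\omega^0}\|_\infty^2\le CT\epsilon^2.$$

Since $\ln r\ge c\epsilon^{-(n-1)/s}$, the result follows. ∎

The competitor in part (b) may know the smoothness, the noise law and the threshold, and need only be valid within the class. Thus, on these classes, an unknown quantile and validity on all instances together cost only a constant factor. The exponent $2+(n-1)/s$ corresponds to the known-threshold rate of Castro and Nowak (2008), attained here with no logarithmic loss. Applying Corollary 6 to an enumeration of rational $s$ and integer $b$ gives one procedure that attains $CT^*$ for all such pairs.

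The bound (17) uses neither smoothness nor the dimension. Under (ii) and (iii) alone, an η-accurate region proposed by another search is therefore confirmed with probability at least 1−α in $O(\epsilon^{-2}\ln(2/\alpha))$ fresh evaluations.

## 5 CONCLUSIONS

Matching the volume of the retained region to δ turns the survival guarantee of PBnB into a two-sided bound on the approximation error, for any measurable objective with median-zero noise. When an accurate candidate exists, the effort is controlled by $H$. The same quantity bounds the effort of every valid procedure from below on continuous instances with $\nu(L)=\delta$. On the Hölder classes of Section 4, the order of the effort is exact.

Some questions remain. The general bounds differ by an iterated logarithm, by a constant factor in the tolerance, and by the term $\ln|\mathscr A|$. We have shown that this last term is necessary only on the smooth classes with normal noise. When the noise is small, early irreversible pruning may reduce its cost. The constants have not been optimized, and a practical implementation would need smaller ones and an efficient solution of Step 2.

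## REFERENCES

Bachoc, F., T. Cesari, and S. Gerchinovitz. 2021. "The sample complexity of level set approximation". In *Proceedings of AISTATS*. arXiv:2010.13405.

Blumer, A., A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. 1987. "Occam's razor". *Information Processing Letters* 24:377–380.

Castro, R. M., and R. D. Nowak. 2008. "Minimax bounds for active learning". *IEEE Transactions on Information Theory* 54 (5): 2339–2353.

Darling, D. A., and H. Robbins. 1967. "Confidence sequences for mean, variance, and median". *Proceedings of the National Academy of Sciences* 58 (1): 66–68.

Hanneke, S., and L. Yang. 2015. "Minimax analysis of active learning". *Journal of Machine Learning Research* 16:3487–3602.

Howard, S. R., and A. Ramdas. 2022. "Sequential estimation of quantiles with applications to A/B testing and best-arm identification". *Bernoulli* 28 (3): 1704–1728.

Huang, H., P. Maneekul, D. F. Morey, Z. B. Zabinsky, and G. Pedrielli. 2022. "A computational study of probabilistic branch and bound with multilevel importance sampling". In *Proceedings of the 2022 Winter Simulation Conference*.

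Huang, H., and Z. B. Zabinsky. 2013. "Adaptive probabilistic branch and bound with confidence intervals for level set approximation". In *Proceedings of the 2013 Winter Simulation Conference*.

Ishibashi, H., K. Matsui, K. Kutsukake, and H. Hino. 2025. "An (ε,δ)-accurate level set estimation with a stopping criterion". arXiv:2503.20272.

Jamieson, K., and L. Jain. 2018. "A bandit approach to sequential experimental design with false discovery control". In *Advances in Neural Information Processing Systems*.

Kääriäinen, M. 2006. "Active learning in the non-realizable case". In *Algorithmic Learning Theory*.

Kalyanakrishnan, S., A. Tewari, P. Auer, and P. Stone. 2012. "PAC subset selection in stochastic multi-armed bandits". In *Proceedings of ICML*.

Kaufmann, E., O. Cappé, and A. Garivier. 2016. "On the complexity of best-arm identification in multi-armed bandit models". *Journal of Machine Learning Research* 17 (1): 1–42.

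Kolmogorov, A. N., and V. M. Tikhomirov. 1961. "ε-entropy and ε-capacity of sets in functional spaces". *American Mathematical Society Translations, Series 2* 17:277–364.

Mason, B., R. Camilleri, S. Mukherjee, K. Jamieson, R. Nowak, and L. Jain. 2021. "Nearly optimal algorithms for level set estimation". arXiv:2111.01768.

Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.

Wang, Y., T. Z. Baharav, Y. Han, J. Jiao, and D. Tse. 2022. "Beyond the best: Estimating distribution functionals in infinite-armed bandits". arXiv:2211.01743.

Willett, R. M., and R. D. Nowak. 2007. "Minimax optimal level set estimation". *IEEE Transactions on Image Processing* 16 (12): 2965–2979.

Zabinsky, Z. B., and H. Huang. 2020. "A partition-based optimization approach for level set approximation: Probabilistic branch and bound". In *Women in Industrial and Systems Engineering*. Springer.

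Zabinsky, Z. B., W. Wang, Y. Prasetio, A. Ghate, and J. W. Yen. 2011. "Adaptive probabilistic branch and bound for level set approximation". In *Proceedings of the 2011 Winter Simulation Conference*.

Zhao, R. 2026. "The instance-dependent price of certified Lipschitz optimization". arXiv:2612.00986.
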